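# A SHORT ANALYSIS OF ONLINE THOMPSON SAMPLING FOR GENERALIZED LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OnlineTS is a Thompson sampling algorithm for generalized linear bandits that, after a batch warm start, updates a Gaussian posterior by one Newton step per round. Its concentration bound was derived from a superlinear recursion for the squared error, using three separate stochastic estimates, an exit time, and an induction over dyadic blocks. We give a short, self-contained proof that follows the error vector instead. Multiplied by the precision matrix, this vector telescopes into the score at the true parameter and a sum of Taylor remainders. One union bound controls the score, and an ordinary induction controls the remainders. The concentration and regret theorems for OnlineTS both follow under their original assumptions, with explicit constants and fewer logarithmic factors.

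## 1 INTRODUCTION

In a generalized linear bandit (GLB), a learner repeatedly chooses among actions whose mean rewards are a known function of an unknown linear predictor (Filippi et al., 2010). Refitting the model to the whole history becomes costly as the rounds accumulate, so there is interest in estimators that read each observation once (Jun et al., 2017; Zhang et al., 2025).

Anonymous (2026), henceforth the *source paper*, proposed such a method, OnlineTS, which needs no norm bounds as inputs. Its main result, Theorem 4.1, says that the one-pass estimator concentrates around the true parameter uniformly in time. Its Theorem 4.2 deduces a regret bound. The difficulty is that each loss is expanded around an earlier estimate and never revisited, and no projection keeps the estimates in the region where the expansion is accurate.

In this paper, we prove both theorems from two observations. First, once the update is summed, the reward noise appears explicitly only through the score at the true parameter. This score can be bounded without knowing where the iterates are, and the same bound handles the warm start. Second, in a small fixed ball, each Taylor remainder is at most a small multiple of the corresponding estimation error. Since $\sum_{s\le t}s^{-1/2}\le2\sqrt t$, an error bound of order $s^{-1/2}$ at earlier rounds reproduces itself at round $t$. The proof needs only Taylor's theorem, convexity, Markov's inequality, and the volume bound for a net of a ball.

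Section 2 recalls the model and the algorithm, and Section 3 states the results. Appendices A–C contain the complete proofs.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. The Euclidean norm is $\|\cdot\|_2$, and $\|v\|_{\mathbf A}^2=v^\top\mathbf Av$ for a positive definite matrix $\mathbf A$. The relation $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite. We set $1/0=\infty$. As in the source paper, the functions defining the reward model are fixed, and constants may depend on them.

### 1.2 Related works

**Analyses of the one-pass update** The closest proofs are those of the source paper and of Lee et al. (2026), who treat non-adaptive data and introduced the induction scheme that the source paper adapts. Both track the squared error in the precision norm up to an exit time. The same recursion is the static extended Kalman filter, whose local analysis by de Vilmarest & Wintenberger (2021) takes localization as a hypothesis to be verified separately. Table 1 compares our argument with that of the source paper.

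Table 1: Ingredients of the two proofs. Numbers in the middle column refer to the source paper.

| Step | Source paper | This paper |
|---|---|---|
| Online noise | Excess-loss bound, sub-Weibull martingale inequality, elliptical potential (Sections E.2, E.3, F.3, F.4) | One score bound (Lemma B.2) |
| Warm start | Two further self-normalized inequalities (Sections E.4, F.5) | The same score bound and convexity |
| Stability | Superlinear recursion, dyadic blocks, exit time (Appendix C) | A linear identity and induction on $t$ |
| Regret | Three-term decomposition and a self-bounding inequality (Appendix D) | A sum of Euclidean errors |

**Summing a recursive estimator** We claim no novelty for the telescoping identity. It reflects the classical fact that the extended Kalman iterate minimizes a sum of linearized losses (Bertsekas, 1996), and related sums appear in streaming estimation (Schifano et al., 2016; Luo & Song, 2020). Our induction is closest to the argument of Bercu et al. (2020, Section 6.3) for a truncated stochastic Newton method. They first prove almost sure convergence, and then bound the remainder by a fraction of the average past error to obtain an asymptotic rate. Here a bound of that kind gives localization and a finite-sample rate together.

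**Concentration and regret arguments** Covering arguments for adaptively collected scores appear in Li et al. (2017) and in Whitehouse et al. (2023), whose bounds involve the logarithm of a condition number, as ours does. Likelihood ratios are used for GLBs by Lee et al. (2024) and in the source paper. Localizing a minimizer by convexity and self-concordance is standard (Hjort & Pollard, 1993; Bach, 2010). Converting eigenvalue growth into regret is familiar from greedy algorithms (Bastani et al., 2021), and the source paper also does so within its decomposition. Perneczky et al. (2026) analyze a variance-inflated Thompson sampler without linear eigenvalue growth, taking a confidence sequence as an input.

## 2 PRELIMINARIES

### 2.1 Generalized linear bandits

In round $t$, the learner sees contexts $x_{t,a}\in\mathbb R^d$ for $a\in[K]$, picks an action $a_t$, and receives a reward $r_t$. Put $x_t=x_{t,a_t}$. Given the past, the current contexts and $a_t$, the reward has density $p_{t,\theta^*}$ with respect to a base measure $\nu$, where

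$$p_{t,\theta}(r)=\exp\left(\frac{r\,x_t^\top\theta-m(x_t^\top\theta)}{g(\tau)}+h(r,\tau)\right),\qquad\theta\in\mathbb R^d.$$

Here $g(\tau)>0$, and $\mu=m'$ satisfies $\mu'>0$. The loss $\ell_t(\theta)=g(\tau)^{-1}\{m(x_t^\top\theta)-r_tx_t^\top\theta\}$ has derivatives

$$\nabla\ell_t(\theta)=\frac{\mu(x_t^\top\theta)-r_t}{g(\tau)}\,x_t,\qquad\nabla^2\ell_t(\theta)=\frac{\mu'(x_t^\top\theta)}{g(\tau)}\,x_tx_t^\top.\tag{2.1}$$

Let $x_t^*$ be a context of round $t$ with the largest mean reward. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\left\{\mu(x_t^{*\top}\theta^*)-\mu(x_t^\top\theta^*)\right\}.$$

For a fixed $R>0$, let $\Theta_R=\{\theta:\|\theta-\theta^*\|_2\le R\}$. We take the parameter space to be $\mathbb R^d$, as the source paper implicitly does when it uses unprojected updates and first-order conditions. Any parameter space containing the ball $\Theta_R$ would serve equally well.

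### 2.2 Online Thompson sampling

Fix a prior $\mathcal N(\theta_0,\mathbf\Omega_0^{-1})$ with $\mathbf\Omega_0=\lambda\mathbf I_d$, and a phase transition time $t_0$. We treat the prior as an extra loss and write

$$\ell_0(\theta)=\frac\lambda2\|\theta-\theta_0\|_2^2,\qquad J_t=\sum_{s=0}^t\ell_s.$$

In round $t$, OnlineTS draws $\widetilde\theta_{t-1}\sim\mathcal N(\theta_{t-1},\mathbf\Omega_{t-1}^{-1})$ and plays an action maximizing $x_{t,a}^\top\widetilde\theta_{t-1}$. It then sets

$$\theta_t=\operatorname*{argmin}_\theta J_t(\theta),\qquad\mathbf\Omega_t=\nabla^2J_t(\theta_t)\qquad\text{if }t\le t_0,\tag{2.2}$$

$$\mathbf\Omega_t=\mathbf\Omega_{t-1}+\nabla^2\ell_t(\theta_{t-1}),\qquad\theta_t=\theta_{t-1}-\mathbf\Omega_t^{-1}\nabla\ell_t(\theta_{t-1})\qquad\text{if }t>t_0.\tag{2.3}$$

## 3 THEORETICAL RESULTS

The assumptions are those of the source paper.

- **(A0)** $\|\theta^*\|_2\le R^*$.
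- **(A1)** $\|x_{t,a}\|_2\le L$ for every $t$ and $a$.
- **(A2)** $\mu''$ exists and $|\mu''|\le S\mu'$ on $\mathbb R$.
- **(A3)** For some $C_1,C_2>0$, we have $\sum_{s=1}^t\nabla^2\ell_s(\bar\theta_s)\succeq C_1t\,\mathbf I_d$ whenever $t\ge C_2d\log d$ and $\bar\theta_1,\dots,\bar\theta_t\in\Theta_R$.

We use (A3) only pathwise, and only with every $\bar\theta_s=\theta^*$. If it holds merely on some event, our conclusions hold on the intersection of that event with ours.

**Choice of $t_0$** Define

$$L_\mu=\max_{|z|\le LR^*}\mu'(z),\qquad q=1\vee\frac{\lambda+L^2L_\mu/g(\tau)}{C_1},\qquad\varepsilon=\min\left\{R,\ \frac1{12SLq},\ \frac1{\lambda(R^*+\|\theta_0\|_2)}\right\}.$$

The number $q$ bounds the condition number of the accumulated Hessian, and $\varepsilon$ is the radius of the ball in which we work. Let $M_1$ be the least integer such that

$$M_1\ge5q\vee C_2,\qquad3600\log M_1\le C_1\varepsilon^2M_1.\tag{3.1}$$

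For $\theta_0=0$, the case treated in the source paper's proof, $M_1$ depends only on $(\lambda,\tau,S,L,R,R^*,C_1,C_2)$. For $\delta\in(0,1]$, put

$$H=d\log(d\vee3)+\log^2(1/\delta),\qquad t_1=\lceil M_1H\rceil,\qquad\gamma_t=d\log(5q)+\log(t^2/\delta).$$

The source paper's phase transition time is $t_0=\lceil MH\rceil$, so $M\ge M_1$ gives $t_0\ge t_1$.

### 3.1 Concentration result

Our first theorem covers the online phase and the part of the warm start from $t_1$ onward. Its proof, in Appendix B, does not depend on how actions are selected from the available information.

**Theorem 3.1.** *Let $\delta\in(0,1]$ and $\lambda>0$, and assume (A0)–(A3). Let $t_0=\lceil MH\rceil$ with $M\ge M_1$. With probability at least $1-\delta$, every $t\ge t_1$ satisfies*

$$\theta_t\in\Theta_R,\qquad\|\theta_t-\theta^*\|_{\mathbf\Omega_t}^2\le1800\,\gamma_t\le7200\left(d\log t+\log^2(1/\delta)\right).$$

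This contains Theorem 4.1 of the source paper, which asserts $\theta_t\in\Theta_R$ and the bound $C(d\log t+\log^2t+\log^2(1/\delta))$ for $t\ge t_0$, with $C=C(\lambda,\tau,S,L,R,R^*)$. Our leading constant is absolute, and $\gamma_t$ contains no squared logarithm.

### 3.2 Regret analysis

Under (A3), the sampled parameter is accurate in every direction, so the regret of each round is bounded by a multiple of its Euclidean error. Appendix C sums these errors.

**Theorem 3.2.** *In the setting of Theorem 3.1, with probability at least $1-2\delta$, every $T\ge1$ satisfies*

$$\mathrm{Reg}(T)\le2LL_\mu\left(R^*t_1+66\sqrt{T\gamma_T/C_1}\right).\tag{3.2}$$

*If moreover $M\ge M_0:=M_1\vee C_1M_1^2$, then on the same event every $T\ge t_0$ satisfies*

$$\mathrm{Reg}(T)\le4LL_\mu(R^*+66)\sqrt{dT/C_1}\,\log(T/\delta).\tag{3.3}$$

Theorem 4.2 of the source paper asserts, with the same probability and for $T\ge t_0$, the bound

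$$C\left(\left((\kappa^{*-1/2}+C_1^{-1/2})\sqrt d+\sqrt{\log K}\right)\sqrt{T\log T}\log(T/\delta)+C_1^{-1}d\log T\log^2(T/\delta)\right),$$

where $1/\kappa^*=T^{-1}\sum_{t\le T}\mu'(x_t^{*\top}\theta^*)$. The term containing $C_1^{-1/2}$ alone dominates (3.3). As that statement requires, our prefactor $4LL_\mu(R^*+66)$ does not depend on $M$, $C_1$ or $C_2$.

**Remark.** Our proof also bypasses two steps of the source paper that appear to need further justification. Its Lemma F.14 treats as predictable certain weights that depend on later contexts. Its passage from (D.11) to (D.12) drops some factors $C_1^{-1/2}$ and a warm-start cost proportional to $M$. The results above show that both of its theorems hold as stated.

## 4 CONCLUSION

A single bound on the score at the true parameter controls both phases of the OnlineTS estimator, and the rest of the concentration proof is deterministic. Like the original analysis, ours relies on linear growth of the smallest eigenvalue. We do not address whether that assumption can be removed.

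## A NOTATIONS

The hypotheses of Theorem 3.1 are in force throughout the appendices. Write

$$\Delta_t=\theta_t-\theta^*,\qquad G_t=\nabla J_t(\theta^*),\qquad\mathbf F_t=\nabla^2J_t(\theta^*),\qquad\beta_t=30\sqrt{\gamma_t},$$

and define the Taylor remainder of the gradient by

$$\rho_s(u)=\nabla\ell_s(\theta^*)-\nabla\ell_s(\theta^*+u)+\nabla^2\ell_s(\theta^*+u)\,u.$$

Since $\ell_0$ is quadratic, $\rho_0=0$. The time $t_1$ was chosen so that

$$C_1t\,\mathbf I_d\preceq\mathbf F_t\preceq qC_1t\,\mathbf I_d,\qquad\frac{\beta_t}{\sqrt{C_1t}}\le\varepsilon\qquad\text{for all }t\ge t_1.\tag{A.1}$$

The lower matrix bound follows from (A3), because $t\ge C_2d\log d$. The upper one follows from (2.1), (A0) and (A1). For the last inequality, note that $H\ge d\vee\log(1/\delta)$ and $t\ge M_1\ge5q\ge5$. Hence each of $d\log(5q)/t$, $\log(1/\delta)/t$ and $(\log t)/t$ is at most $(\log M_1)/M_1$. Therefore $\beta_t^2/t\le3600(\log M_1)/M_1\le C_1\varepsilon^2$ by (3.1).

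## B PROOF OF THEOREM 3.1

We first record what (A2) gives near $\theta^*$.

**Lemma B.1.** *If $\|u\|_2\le\varepsilon$, then for all $s,t\ge0$,*

$$\tfrac12\nabla^2\ell_s(\theta^*)\preceq\nabla^2\ell_s(\theta^*+u)\preceq2\nabla^2\ell_s(\theta^*),\tag{B.1}$$

$$\tfrac14\|u\|_{\mathbf F_t}^2\le J_t(\theta^*+u)-J_t(\theta^*)-u^\top G_t\le\|u\|_{\mathbf F_t}^2,\tag{B.2}$$

$$\|\rho_s(u)\|_2\le\frac{C_1}{12}\|u\|_2.\tag{B.3}$$

*Proof.* For $s=0$, (B.1) and (B.3) are trivial, so let $s\ge1$. By (A2), $\log\mu'$ is $S$-Lipschitz. Since $S|x_s^\top u|\le1/12$, the function $\mu'$ stays within a factor $2$ of $\mu'(x_s^\top\theta^*)$ on the interval between $x_s^\top\theta^*$ and $x_s^\top(\theta^*+u)$. This gives (B.1), and (B.2) follows by Taylor's theorem.

Expanding $\mu$ around $x_s^\top(\theta^*+u)$ gives, for some $z$ in the same interval,

$$\rho_s(u)=\frac{\mu''(z)}{2g(\tau)}(x_s^\top u)^2x_s.$$

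As $|\mu''(z)|\le2SL_\mu$ and $L^2L_\mu/g(\tau)\le qC_1$, we obtain $\|\rho_s(u)\|_2\le SLqC_1\|u\|_2^2\le C_1\|u\|_2/12$. □

The next lemma is the only probabilistic step.

**Lemma B.2.** *On an event $\mathcal E$ of probability at least $1-\delta$, we have $\|G_t\|_{\mathbf F_t^{-1}}<\beta_t/4$ for all $t\ge t_1$.*

*Proof.* Fix a deterministic $u$ with $\|u\|_2\le\varepsilon$. For $s\ge1$,

$$e^{\ell_s(\theta^*)-\ell_s(\theta^*+u)}=\frac{p_{s,\theta^*+u}(r_s)}{p_{s,\theta^*}(r_s)}$$

has conditional mean one given everything observed before $r_s$. By convexity, $\ell_0(\theta^*)-\ell_0(\theta^*+u)\le\lambda\|\theta^*-\theta_0\|_2\,\varepsilon\le1$. The tower property gives $\mathbb E\,e^{J_t(\theta^*)-J_t(\theta^*+u)}\le e$. By Markov's inequality,

$$J_t(\theta^*)-J_t(\theta^*+u)\le\gamma_t\tag{B.4}$$

fails with probability at most $e^{1-\gamma_t}$.

For $t\ge t_1$, let $h_t=\sqrt{\gamma_t/(C_1t)}$, which is at most $\varepsilon$ by (A.1). Choose a deterministic $h_t/(2\sqrt q)$-net $N_t$ inside the ball $\{\|u\|_2\le h_t\}$. Taking a maximal separated subset and comparing volumes, we may assume $|N_t|\le(1+4\sqrt q)^d\le(5q)^d$. Let $\mathcal E$ be the event that (B.4) holds for all $t\ge t_1$ and $u\in N_t$. Then

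$$\mathbb P(\mathcal E^c)\le\sum_{t\ge5}(5q)^de^{1-\gamma_t}=e\delta\sum_{t\ge5}t^{-2}\le\delta.$$

Work on $\mathcal E$ and fix $t\ge t_1$ with $G_t\ne0$. Put

$$v=-\sqrt{\gamma_t}\,\frac{\mathbf F_t^{-1}G_t}{\|G_t\|_{\mathbf F_t^{-1}}},\qquad\text{so that}\qquad\|v\|_{\mathbf F_t}=\sqrt{\gamma_t}.$$

By (A.1), $\|v\|_2\le h_t$, and a nearest point $u\in N_t$ satisfies $\|u-v\|_{\mathbf F_t}\le\sqrt{qC_1t}\,h_t/(2\sqrt q)=\sqrt{\gamma_t}/2$. Applying Cauchy–Schwarz to $(u-v)^\top G_t$, and then (B.2) and (B.4), we get

$$\tfrac12\sqrt{\gamma_t}\,\|G_t\|_{\mathbf F_t^{-1}}\le-u^\top G_t\le\|u\|_{\mathbf F_t}^2+\gamma_t\le\tfrac{13}4\gamma_t.$$

Thus $\|G_t\|_{\mathbf F_t^{-1}}\le6.5\sqrt{\gamma_t}<\beta_t/4$. □

*Proof of Theorem 3.1.* We show that on $\mathcal E$, for every $t\ge t_1$,

$$\|\Delta_t\|_{\mathbf F_t}\le\beta_t,\qquad\tfrac12\mathbf F_t\preceq\mathbf\Omega_t\preceq2\mathbf F_t.\tag{B.5}$$

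By (A.1), the first of these bounds implies

$$\|\Delta_t\|_2\le\beta_t/\sqrt{C_1t}\le\varepsilon.\tag{B.6}$$

**Warm-start phase.** Let $t_1\le t\le t_0$. If $\|u\|_{\mathbf F_t}=\beta_t$, then $\|u\|_2\le\varepsilon$, so (B.2) and Lemma B.2 give

$$J_t(\theta^*+u)-J_t(\theta^*)\ge\tfrac14\beta_t^2-\beta_t\|G_t\|_{\mathbf F_t^{-1}}>0.$$

By convexity, $J_t\le J_t(\theta^*)$ on the segment from $\theta^*$ to the minimizer $\theta_t$. The segment therefore contains no such point $\theta^*+u$, and so $\|\Delta_t\|_{\mathbf F_t}<\beta_t$. The bounds on $\mathbf\Omega_t$ follow from (B.6) and (B.1).

**Online phase.** Let $t>t_0$, and assume (B.5) at times $t_0,\dots,t-1$. The algorithm expands the loss $\ell_s$ at $\theta_{\pi(s)}$, where $\pi(s)=(s-1)\vee t_0$. For $s\in[t]$, we have $t_0\le\pi(s)<t$ and $\pi(s)\ge s/2$. Since

$$\mathbf\Omega_t=\lambda\mathbf I_d+\sum_{s=1}^t\nabla^2\ell_s(\theta_{\pi(s)}),$$

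the bounds on $\mathbf\Omega_t$ in (B.5) follow from (B.1) and from (B.6) at the earlier times.

Next, the condition $\nabla J_{t_0}(\theta_{t_0})=0$ can be written as

$$\mathbf\Omega_{t_0}\Delta_{t_0}=-G_{t_0}+\sum_{s=1}^{t_0}\rho_s(\Delta_{t_0}).$$

For $s>t_0$, the update (2.3) gives

$$\mathbf\Omega_s\Delta_s-\mathbf\Omega_{s-1}\Delta_{s-1}=\nabla^2\ell_s(\theta_{s-1})\Delta_{s-1}-\nabla\ell_s(\theta_{s-1})=-\nabla\ell_s(\theta^*)+\rho_s(\Delta_{s-1}).$$

Adding these equations yields

$$\mathbf\Omega_t\Delta_t=-G_t+W_t,\qquad W_t:=\sum_{s=1}^t\rho_s(\Delta_{\pi(s)}).\tag{B.7}$$

We bound $W_t$ using (A.1), (B.3), the bound (B.6) at times $\pi(s)\ge s/2$, and $\beta_{\pi(s)}\le\beta_t$:

$$\|W_t\|_{\mathbf F_t^{-1}}\le\frac1{\sqrt{C_1t}}\sum_{s=1}^t\frac{C_1}{12}\cdot\frac{\beta_t}{\sqrt{C_1s/2}}\le\frac{2\sqrt2}{12}\beta_t\le\frac{\beta_t}4.$$

Together with (B.7) and Lemma B.2, this gives

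$$\tfrac12\|\Delta_t\|_{\mathbf F_t}^2\le\Delta_t^\top\mathbf\Omega_t\Delta_t=\Delta_t^\top(W_t-G_t)\le\tfrac12\beta_t\|\Delta_t\|_{\mathbf F_t}.$$

Hence $\|\Delta_t\|_{\mathbf F_t}\le\beta_t$, which closes the induction.

Finally, (B.6) gives $\theta_t\in\Theta_R$, and (B.5) gives $\|\Delta_t\|_{\mathbf\Omega_t}^2\le2\beta_t^2=1800\gamma_t$. Since $t\ge5q$ and $\log(1/\delta)\le1+\log^2(1/\delta)$,

$$\gamma_t\le(d+2)\log t+1+\log^2(1/\delta)\le4d\log t+\log^2(1/\delta).\tag{B.8}$$

This is the remaining inequality of the theorem. □

## C PROOF OF THEOREM 3.2

*Proof.* Write $\widetilde\theta_t=\theta_t+\mathbf\Omega_t^{-1/2}\xi_t$ with $\xi_t\sim\mathcal N(0,\mathbf I_d)$. Since $\mathbb E\,e^{\|\xi_t\|_2^2/4}=2^{d/2}$, Markov's inequality gives

$$\mathbb P\left(\|\xi_t\|_2^2>4\gamma_t\right)\le2^{d/2}e^{-\gamma_t}\le\delta/t^2.$$

So with probability at least $1-2\delta$, the event $\mathcal E$ occurs and $\|\xi_t\|_2^2\le4\gamma_t$ for all $t\ge t_1$. In that case $\mathbf\Omega_t\succeq(C_1t/2)\mathbf I_d$ by (B.5) and (A.1), and (B.6) yields

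$$\|\widetilde\theta_t-\theta^*\|_2\le(30+\sqrt8)\sqrt{\frac{\gamma_t}{C_1t}}\le33\sqrt{\frac{\gamma_t}{C_1t}}\qquad\text{for all }t\ge t_1.\tag{C.1}$$

The action rule ensures $(x_t^*-x_t)^\top\widetilde\theta_{t-1}\le0$. As $\mu$ is increasing and $L_\mu$-Lipschitz on $[-LR^*,LR^*]$,

$$\mu(x_t^{*\top}\theta^*)-\mu(x_t^\top\theta^*)\le L_\mu(x_t^*-x_t)^\top\theta^*\le2LL_\mu\min\left\{R^*,\ \|\widetilde\theta_{t-1}-\theta^*\|_2\right\}.$$

Use $R^*$ for the first $t_1$ rounds and (C.1) for the others. Since $\gamma_t$ is increasing and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, this proves (3.2).

Now let $M\ge M_0$ and $T\ge t_0$. Then $T\ge C_1M_1^2H$, so

$$t_1\le2M_1H\le2\sqrt{TH/C_1}.$$

Also $T\ge5d$, which gives $H\le d\log^2(T/\delta)$, and (B.8) gives $\gamma_T\le4d\log^2(T/\delta)$. Substituting these three bounds into (3.2) proves (3.3). □
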